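\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\Bin}{{\rm Bin}}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\numberwithin{equation}{section}

\begin{document}
\title[Slotted ALOHA with acknowledgements]{Slotted ALOHA with acknowledgements:\\ large deviations for access rules with memory}
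\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
K\"onig and Kwofie proved large-deviation principles for the numbers of attempts and successes in slotted ALOHA under two access rules, both of which ignore the outcome of earlier attempts. We prove such a principle when each participant may react to its own entire history of attempts and acknowledgements, for every symmetric success rule with finitely many transmission modes and replies. The number of participants is proportional to the number of slots. We assume that the rescaled probabilities of attempt patterns are exponentially bounded and converge in measure, and we impose a non-degeneracy condition, which cannot be omitted. No Markov property, continuity or ergodicity is required.

The principle holds jointly for the empirical measures of the histories and of the slots, and the rate function is a sum of two relative entropies. The principles of K\"onig and Kwofie follow by contraction. For fast retransmissions at subcritical fresh load, we show that the rate function of the throughput is not convex and that low throughput comes from too many attempts.
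\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Introduction}

In slotted ALOHA, many participants share a medium by transmitting in randomly chosen time slots. K\"onig and Kwofie \cite{KK23} studied rare events in such a system with $N$ slots and $bN$ participants. Their main result, \cite[Theorem 1.1]{KK23}, is a large-deviation principle (LDP) for the numbers of attempts, successes and successful slots under an interference constraint, and \cite[Theorem 1.7]{KK23} is its multi-channel analogue. Two access rules are covered: independent trials in all slots, and at most one trial in a uniformly chosen slot.

Under these rules, nobody reacts to a collision. This is essential for the proofs, which reduce the problem to independent slots. Practical protocols do react: a participant retransmits, backs off, changes its power or gives up. One slot then changes the future behaviour of an unbounded number of participants, and neither the slots nor the participants are independent.

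We show that the LDP survives, with a rate function that splits into a cost for the participants and a cost for the slots. The main difficulty is the lower bound. The access rule may forbid most histories, and the success rule most slot contents. Correcting one slot alters several histories, which alter further slots, and so on. We stop this cascade by discarding the affected participants and filling their places from a small reserve.

Under Assumptions (A1)--(A3) below, we obtain
\begin{enumerate}
\item[(a)] a joint LDP for the histories of the participants and the time-resolved contents of the slots, for access rules with arbitrary memory,
\item[(b)] as a consequence, an LDP for the three quantities of \cite{KK23} together with the number of participants served,
\item[(c)] one formula for a class of rules without feedback, containing all four rate functions of \cite{KK23},
\item[(d)] a law of large numbers with exponentially small error probabilities,
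\item[(e)] an analysis of low throughput under fast retransmissions.
\end{enumerate}
We treat only feedback on a participant's own attempts, and only asymptotics on the exponential scale.

The models and quantities are defined in Sections~\ref{sec-model} and~\ref{sec-quant}. Section~\ref{sec-results} contains the results and Section~\ref{sec-lit} compares them with earlier work. The LDPs are proved in Section~\ref{sec-proofs} and the remaining statements in Section~\ref{sec-rest}.

\subsection{Description of the models}\label{sec-model}

There are $N$ slots $j\in[N]=\{1,\dots,N\}$, located at the times $j/N$, and $M=M_N$ participants, where $M/N\to b\in(0,\infty)$. Each attempt is made in a \emph{mode} $x\in\X$ (a power level, say) and receives a \emph{reply} $y\in\Y$. Both sets are finite. We call $z=(x,y)$ the \emph{letter} of the attempt. The \emph{content} of a slot is the vector $n=(n_z)_z$ counting its letters. We write $|n|=\sum_z n_z$, and $e_z$ for the unit vectors.

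\medskip\noindent{\bf Success rules.}
If the attempts in a slot have modes $x_1,\dots,x_k$, the replies $y_1,\dots,y_k$ are drawn, independently of everything else, with a probability $w(n)$ that depends only on the resulting content $n$. The function $w$ does not depend on $N$, and $w(0)=1$. Let $\Z$ be the set of letters that occur in some $n$ with $w(n)>0$, and put $\Nc=\N_0^{\Z}$. The two scenarios of \cite{KK23} have one mode, the replies $1$ (success) and $0$ (failure), and a parameter $\kappa\in\N$:
\begin{itemize}
\item[(IB)] All attempts in a slot succeed if there are at most $\kappa$, and otherwise all fail.
\item[(MC)] The attempts are placed independently and uniformly in $\kappa$ channels, and those that are alone in their channel succeed.
\end{itemize}

\noindent{\bf Access rules.}
In each slot, a participant stays silent or makes one attempt. The probabilities of these actions may depend on $N$, on the slot, and on the times and letters of all its own earlier attempts. All participants use the same rule, with independent randomness.

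A \emph{history} is a finite point measure $\omega$ on $[0,1]\times\Z$, with $|\omega|$ points. Let $\Omega$ be the space of histories with the weak topology. Let $\rho$ be the measure on $\Omega$ for which $\e^{-|\Z|}\rho$ is the law of the Poisson process of unit intensity. Let $\rho_N$ be its image under rounding all times up to multiples of $1/N$.

If $\omega$ consists of attempts in distinct slots, let $N^{-|\omega|}g_N(\omega)$ be the probability that a participant makes exactly these attempts when it is given the replies listed in $\omega$. Put $g_N(\omega)=0$ if two points lie in the same slot, and extend $g_N$ to $\Omega$ by rounding. The joint law of the $M$ histories is
\begin{equation}\label{law}
\P_N(\d\omega_1\cdots\d\omega_M)=\prod_{i=1}^M g_N(\omega_i)\prod_{j=1}^N w(n_j)\ \rho_N^{\otimes M}(\d\omega_1\cdots\d\omega_M),
\end{equation}
where $n_j$ is the content of slot $j$.

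\medskip\noindent{\bf Assumptions.} There are $C\ge1$, $c>0$ and $\ell\in\N$ such that the following hold, (A1) and (A3) for all large $N$.
\begin{itemize}
\item[(A1)] $g_N(\omega)\le C^{|\omega|}$ for all $\omega$.
\item[(A2)] $g_N$ converges in $\rho$-measure to some function $g$.
\item[(A3)] The pairs $(j,x)\in[N]\times\X$ can be given \emph{ranks} in $[\ell]$ with the following property. Give a participant independent replies, uniform among those that produce a letter in $\Z$. Then, for every $(j,x)$, with probability at least $c/N$ it attempts in slot $j$ in mode $x$ and all its earlier attempts have smaller rank. If $\ell\geq2$, we also require that each $z\in\Z$ occurs in a content $n^z$ with $w(n^z)>0$ whose letters all have the same mode.
\end{itemize}
The last requirement is automatic if there is one mode. For $\ell=1$, (A3) just says that the first attempt has probability at least $c/N$ of being any given $(j,x)$.

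\medskip\noindent{\bf Examples.}
\begin{enumerate}
\item[(i)] \emph{Backoff rules.} Let $v$ be the word formed by the past letters of a participant. In each slot it attempts in mode $x$ with probability $q(x,v)/N$, where $q\geq0$ is bounded and $q(x,\emptyset)>0$ for all $x$. The assumptions hold with $\ell=1$ and
$g(\omega)=\prod_{(t,x,y)\in\omega}q(x,v_{t-})\exp(-\int_0^1\sum_xq(x,v_t)\,\d t)$.
This covers retry limits and exponential backoff with infinitely many stages. Rule (L) of \cite{KK23} is the case of one mode and $q\equiv p$.

\item[(ii)] \emph{Blind rules.} There is one mode. A participant draws $k$ from a law $\Lambda\ne\delta_0$ on $\N_0$ and attempts in $k\wedge N$ distinct uniform slots. Suppose that $\Lambda_k\le C_0^k/k!$ for some $C_0$. Then (A1) follows from $\binom Nk\ge(N/k)^k$, and $g(\omega)=|\omega|!\,\Lambda_{|\omega|}$. For (A3), give the two halves of $[N]$ the ranks $1$ and $2$, and place all other attempts in the half not containing $j$. Rule (G) of \cite{KK23} is $\Lambda=\Bin_{1,p}$ with $p\in(0,1]$.

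\item[(iii)] \emph{Framed ALOHA} in Scenario (IB) or (MC). Divide $[0,1]$ into a fixed number of frames. Everybody attempts in a uniform slot of the first frame and, after a failure, in a uniform slot of the next one. The rank is the number of the frame.
\end{enumerate}

\begin{remark}[Meaning of (A3)]
Suppose that there is one mode and that, given any sequence of earlier attempts and replies, the next attempt falls into any given slot with probability at most $C/N$. Then (A1) holds, and (A3) only asks that the participant in (A3) uses every slot with probability at least $c'/N$ for some $c'>0$.

Indeed, let $\beta_l(j)/N$ be the probability that its $l$-th attempt is in slot $j$. Since $\beta_l\le C^l/(l-1)!$, there is $\ell$ with $\sum_{l\le\ell}\beta_l\ge c'/2$. Put $\delta_l=\frac{c'}{2\ell}(2C\ell)^{l-\ell}$, and let the rank of $j$ be the least $l$ with $\beta_l(j)\ge\delta_l$. The probability that the $l$-th attempt is in $j$ while, for some $i<l$, the $i$-th is in a slot with $\beta_i<\delta_i$, is at most $\sum_{i<l}C\delta_i/N\le\delta_l/(2N)$. So (A3) holds with $c=\delta_1/2$.\hfill$\Diamond$
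\end{remark}

\subsection{Quantities and questions of interest}\label{sec-quant}

We study the two empirical measures
$$
Q_N=\frac1M\sum_{i=1}^M\delta_{\omega_i},\qquad \mu_N=\frac1N\sum_{j=1}^N\delta_{(j/N,n_j)}.
$$
Write $\la\cdot,\cdot\ra$ for integration. Let $E$ be the space of pairs $(Q,\mu)$ of probability measures on $\Omega$ and on $[0,1]\times\Nc$ with finite means $\la Q,|\omega|\ra$ and $\la\mu,|n|\ra$. Convergence in $E$ is weak convergence together with convergence of these two means.

For one mode and $\Y=\{0,1\}$, let $\varphi(n)$ consist of the number of attempts in $n$, the number of successes, and the indicator that there is no failure. Then the numbers of attempts, successes and successful slots are $(A_N,S_N,R_N)=N\la\mu_N,\varphi\ra$. We also consider the number $U_N$ of participants with at least one success. It is not a function of the slot contents, even under Rule (L).

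\subsection{Our results}\label{sec-results}

For a probability measure $Q$ and a finite measure $G$, put $H(Q|G)=\la Q,\log\frac{\d Q}{\d G}\ra$ if the density exists, and $H(Q|G)=\infty$ otherwise. For $m\in[0,\infty)^\Z$, let $\Poi_m$ be the product Poisson law on $\Nc$ with mean $m$.

\subsubsection{Large-deviation principles}

We need two reference laws. For a load $\lambda\in[0,\infty)^\X$, let
$$
\Pi_\lambda(n)=w(n)\,\e^{-\sum_x\lambda(x)}\prod_{z=(x,y)\in\Z}\frac{\lambda(x)^{n_z}}{n_z!},\qquad n\in\Nc.
$$
This is the law of a slot with independent Poisson numbers of attempts. For a measurable family of reply distributions $\pi_t(\cdot|x)$ on $\{y\colon(x,y)\in\Z\}$, let
$$
P^\pi(\d\omega)=g(\omega)\prod_{(t,x,y)\in\omega}\pi_t(y|x)\,\rho(\d\omega).
$$
This is the law of a single participant whose replies are drawn independently from $\pi$. It has mass one: this is true with $g_N$ and the slot averages of $\pi$ in place of $g$ and $\pi$, and dominated convergence applies.

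Call $(Q,\mu)\in E$ \emph{balanced} if $\mu=\d t\,\mu_t(\d n)$ and both measures count the same attempts, that is,
$$
b\int Q(\d\omega)\,\omega(\d t\times\{z\})=m_t(z)\,\d t\quad\text{for all }z\in\Z,\qquad\text{where } m_t=\sum_n n\,\mu_t(n).
$$
In that case put $\lambda_t(x)=\sum_ym_t(x,y)$ and $\pi_t(y|x)=m_t(x,y)/\lambda_t(x)$. Where $\lambda_t(x)=0$, the choice of $\pi_t(\cdot|x)$ does not matter.

\begin{theorem}[LDP for $(Q_N,\mu_N)$]\label{thm-main}
Assume {\rm(A1)--(A3)}. Then $(Q_N,\mu_N)$ satisfies an LDP on $E$ with speed $N$ and good rate function
\begin{equation}\label{I}
I(Q,\mu)=b\,H(Q|P^\pi)+\int_0^1H(\mu_t|\Pi_{\lambda_t})\,\d t
\end{equation}
for balanced pairs, and $I=\infty$ otherwise.
\end{theorem}

The proof is in Sections~\ref{sec-prep}--\ref{sec-lower}. Note that $\pi$ and $\lambda$ in \eqref{I} are the reply frequencies and loads produced by the deviation itself. The contraction principle gives the following extension of the LDPs of \cite{KK23}.

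\begin{cor}[LDP for the counts]\label{cor-counts}
Assume {\rm(A1)--(A3)}, with one mode and $\Y=\{0,1\}$. Then $\frac1N(A_N,S_N,R_N,U_N)$ satisfies an LDP with good rate function
$$
(a,s,r,u)\mapsto\inf\big\{I(Q,\mu)\colon\la\mu,\varphi\ra=(a,s,r),\ b\,Q(\omega\text{ contains a success})=u\big\}.
$$
\end{cor}

For blind rules the time variable can be eliminated. Let $\nu_N$ be the empirical distribution of the participants' vectors of letter counts, and $\bar\mu_N$ that of the slot contents. We again use weak convergence together with convergence of means. Let $\Lambda^\pi$ be the law of the counts of a $\Lambda$-distributed number of independent replies with law $\pi$.

\begin{theorem}[LDP for blind rules]\label{thm-blind}
Consider a blind rule as in Example {\rm(ii)}, or Rule {\rm(L)} with $\Lambda=\Poi_p$, and any success rule. Then $(\nu_N,\bar\mu_N)$ satisfies an LDP with good rate function
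\begin{equation}\label{blind}
b\,H(\nu|\Lambda^{\pi})+H(\bar\mu|\Pi_a),\qquad a=|m|,\quad\pi=m/a,
\end{equation}
if $b\la\nu,n\ra=\la\bar\mu,n\ra=:m$, and $\infty$ otherwise. If $\Y=\{0,1\}$, the rate function of $\frac1N(A_N,S_N,R_N)$ is
\begin{equation}\label{blind2}
J_\Lambda(a)+\inf\big\{H(\bar\mu|\Pi_a)\colon\la\bar\mu,\varphi\ra=(a,s,r)\big\},
\end{equation}
where $J_\Lambda(a)=b\inf\{H(\Lambda'|\Lambda)\colon\Lambda'\text{ has mean }a/b\}$.
\end{theorem}

The proof is in Section~\ref{sec-blind}.

\begin{remark}[The rate functions of \cite{KK23}]
Under Rule (L), $J_\Lambda(a)=bp-a+a\log\frac a{bp}$, and $J_\Lambda(a)+H(\bar\mu|\Pi_a)=H(\bar\mu|\Pi_{bp})$. This gives the rate functions for Rule (L) in \cite[Theorems 1.1 and 1.7]{KK23}. Passing to Rule (G) changes only $J_\Lambda$, which increases by $(b-a)\log\frac{1-a/b}{1-p}+a-bp$. This explains why the same correction appears in both scenarios, a point left unexplained in \cite[Remark 1.10]{KK23}.\hfill$\Diamond$
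\end{remark}

\begin{remark}[(A3) cannot be omitted]
We adapt the autocatalytic example of \cite[Example 1.1]{AAPR21}. Let $\X=\Y=\{0,1\}$, and let every reply be the largest mode present in the slot. Participants attempt with probability $1/N$ in each slot, and use mode $1$ if and only if they have ever received the reply $1$. Then mode $1$ never occurs.

For odd $N$, change the rule so that attempts in the first slot use mode $1$. This preserves (A1) and (A2). Fix a small $\delta>0$. With probability at least $\prod_{j\le\delta N}(c'j/N)=\e^{-O(N)}$, the first slot has one attempt and each further slot $j\le\delta N$ has exactly one attempt of each mode. So having at least $\delta N/2$ attempts in mode $1$ has finite exponential cost along odd $N$, while having any is impossible along even $N$. Hence no LDP holds.\hfill$\Diamond$
\end{remark}

\subsubsection{Law of large numbers}

Let $\Gamma_\lambda(y|x)$ be the probability that an attempt in mode $x$ receives the reply $y$ when the other attempts in its slot are Poisson with load $\lambda$. Let $\alpha^\pi_t(x)$ be the intensity of attempts in mode $x$ under $P^\pi$.

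\begin{cor}[LLN]\label{cor-LLN}
Under {\rm(A1)--(A3)}, the equations
\begin{equation}\label{fix}
\pi_t=\Gamma_{\lambda_t},\qquad\lambda_t=b\,\alpha_t^\pi\qquad\text{for almost all }t
\end{equation}
have exactly one solution up to null sets, and $(P^\pi,\d t\,\Pi_{\lambda_t})$ is the only zero of $I$. The probability that $(Q_N,\mu_N)$ lies outside a given neighbourhood of this pair decays exponentially.
\end{cor}

The proof is in Section~\ref{sec-LLN}.

\subsubsection{Conditioning on few successes}

In Scenario (IB), consider the following case of Example (i). A participant is \emph{backlogged} if its latest attempt failed. It attempts with probability $q/N$ if it is backlogged and with probability $p/N$ otherwise. For $q=p$ this is Rule (L). Let $\mathcal I_q$ be the rate function of $S_N/N$, and let $(a_q,s_q)$ be the limit of $\frac1N(A_N,S_N)$. Put $\tau(\lambda)=\sum_{k\le\kappa}k\,\Poi_\lambda(k)$.

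\begin{theorem}[Fast retransmissions]\label{thm-bad}
Assume $0<bp<\max\tau$. As $q\to\infty$, we have $s_q\to bp$, and $a_q$ stays bounded. There is $c_1>0$, and for each $s\in(0,bp)$ there are $c_2(s),c_3(s)>0$, such that for all sufficiently large $q$ (depending on $s$),
$$
\frac{c_1}q\le\inf_{[0,s]}\mathcal I_q\le\frac{c_2(s)}q\qquad\text{and}\qquad
\lim_{N\to\infty}\P_N\big(A_N\ge c_3(s)qN\,\big|\,S_N\le sN\big)=1.
$$
Moreover, $\mathcal I_q$ is not convex for large $q$.
\end{theorem}

The proof is in Section~\ref{sec-bad}. Since $\tau(\lambda)<\lambda$, the assumption places $p$ below the optimal value for Rule (L). For such $p$, \cite[Theorem 1.15]{KK23} attributes a small loss of throughput to too few attempts. With sufficiently fast retransmissions, the same loss comes from too many. Non-convexity also shows that the rate function in Corollary~\ref{cor-counts} is in general not a Legendre transform, so it cannot be obtained from the theorems of Cram\'er or G\"artner--Ellis.

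\subsection{Literature remarks}\label{sec-lit}

The closest work is \cite{KK23}. Its continuous-time companion \cite{KS22} treats multi-channel ALOHA and CSMA through a Markov description of the channel. Equation \eqref{fix} is a time-dependent form of Bianchi's decoupling ansatz \cite{B00}, which was justified as a mean-field limit for Markovian backoff in \cite{BMP10}. The bistability behind Theorem~\ref{thm-bad} is classical \cite{CH75}, and large deviations of the backlog chain were studied in \cite{CFM83}.

Several LDPs are known for related Markovian particle systems in continuous time. Borkar and Sundaresan \cite{BS12}, motivated by backoff, consider finitely many states and one jump at a time. Dupuis, Ramanan and Wu \cite{DRW16} allow a bounded number of simultaneous jumps, for finitely many states, Lipschitz rates and under an ergodicity condition. The ranks in (A3) are in the spirit of their notion of accessibility. Agazzi, Andreis, Patterson and Renger \cite{AAPR21} treat vanishing rates in finite dimension with finitely many jump types, and Sun \cite{S21} treats Markovian $k$-nary interactions. In Theorem~\ref{thm-main}, time is slotted, the state of a participant is its whole history, the number of participants in a slot is unbounded, and $g$ is merely measurable. We know of no earlier LDP in this setting.

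Counting by types and random matchings, followed by the removal of a few defects, is a standard approach to LDPs for sparse random graphs \cite{DM10,BC15}. Rate functions that are sums of relative entropies appear there as well \cite{RY23}. Mixing with the zero-cost behaviour in order to leave the boundary is also a known device, see \cite{DNW04}. What we add is the repair procedure of Section~\ref{sec-lower}, which meets the hard constraints of the access rule and the success rule simultaneously.

\section{Proofs of the LDPs}\label{sec-proofs}

\subsection{Preparations}\label{sec-prep}

We use the variational formula
\begin{equation}\label{DV}
H(Q|G)=\sup_{\phi\text{ bounded}}\big(\la Q,\phi\ra-\log\la G,\e^\phi\ra\big).
\end{equation}
The resulting \emph{entropy inequality} $\la Q,\phi\ra\le H(Q|G)+\log\la G,\e^\phi\ra$ extends to non-negative and to $Q$-integrable $\phi$.

By \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ10}, an LDP with good rate function $I$ follows from exponential tightness and the local estimates
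\begin{equation}\label{local}
\inf_B\limsup_{N\to\infty}\frac1N\log\P_N(B)\le-I(Q,\mu)\le\inf_B\liminf_{N\to\infty}\frac1N\log\P_N(B)
\end{equation}
for all $(Q,\mu)$. Here $B$ runs through the open neighbourhoods of $(Q,\mu)$, and we also write $B$ for the event $\{(Q_N,\mu_N)\in B\}$.

\medskip\noindent{\bf Exponential tightness.}
Let $V(k)=\frac12\log k!$. By \eqref{law}, (A1) and $w\le1$,
$$
\E_N\,\e^{\sum_iV(|\omega_i|)}\le\Big(\sum_k\frac{(C|\Z|)^k}{\sqrt{k!}}\Big)^M,\qquad
\E_N\,\e^{\sum_jV(|n_j|)}\le\Big(\sum_k\frac{(C|\Z|M/N)^k}{\sqrt{k!}}\Big)^N.
$$
Since $V$ is superlinear, the sets $\{\la Q,V(|\omega|)\ra\le R,\ \la\mu,V(|n|)\ra\le R\}$ are compact in $E$. Markov's inequality gives exponential tightness.

\medskip\noindent{\bf A second form of $I$.}
Put $\Sigma(\mu)=\int_0^1H(\mu_t|\Poi_{m_t})\,\d t$. For balanced pairs,
\begin{equation}\label{I2}
I(Q,\mu)=b\,H(Q|g\rho)+\Sigma(\mu)-\la\mu,\log w\ra.
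\end{equation}
Indeed, the quantity $-\int\sum_{x,y}m_t(x,y)\log\pi_t(y|x)\,\d t$ lies in $[0,\la\mu,|n|\ra\log|\Y|]$. Replacing $g\rho$ by $P^\pi$ adds it to the first term. Replacing the other two terms by $\int H(\mu_t|\Pi_{\lambda_t})\,\d t$ subtracts it.

\begin{lemma}\label{lem-int}
Let $I(Q,\mu)<\infty$.
\begin{enumerate}
\item[(a)] $H(Q|\rho)<\infty$ and $\log g\in L^1(Q)$.
\item[(b)] $\int H(\mu_t|\Poi_1)\,\d t$, $\la Q,|\omega|\log|\omega|\ra$ and $\la\mu,|n|\log|n|\ra$ are finite.
\item[(c)] Suppose that $\limsup_k\int H(\mu^k_t|\Poi_1)\,\d t\le\int H(\mu_t|\Poi_1)\,\d t$ and that the means satisfy $m^k_t\to m_t$ almost everywhere. Then $\limsup_k\Sigma(\mu^k)\le\Sigma(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{I2}, $Q=f\rho$ with $\log(f/g)\in L^1(Q)$. Since $\log g\le|\omega|\log C$ and $f\log f\ge-1$, this gives (a). With $h(m)=\sum_z(m(z)\log m(z)-m(z)+1)\ge0$, we have
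\begin{equation}\label{split}
H(\mu_t|\Poi_1)=H(\mu_t|\Poi_{m_t})+h(m_t).
\end{equation}
Apply the entropy inequality to $\omega\mapsto\int\psi\,\d\omega$ and optimise over bounded $\psi$. This gives $\int h(m_t/b)\,\d t\le H(Q|\e^{-|\Z|}\rho)<\infty$, and hence the first claim in (b). The other two follow from the entropy inequality, since $\exp(\frac12k\log k)$ is integrable under Poisson laws. Part (c) follows from \eqref{split} and Fatou's lemma for $h$.
\end{proof}

\noindent{\bf Blocks and cells.}
For $D$ a power of two, divide $[0,1]$ into $D$ intervals $\Delta$ of equal length, the \emph{blocks}. Block $\Delta$ contains $N_\Delta\sim N/D$ slots. The \emph{profile} $u=(u_\Delta)_\Delta\in\Nc^D$ of a history lists its letter counts in the blocks. The histories with profile $u$ form a \emph{cell}, also denoted by $u$.

For $f\in L^1(\rho)$, let $f_D$ be its $\rho$-average over cells. Let $\mu_\Delta$ and $m_\Delta$ be the block averages of $\mu_t$ and $m_t$, and put $\mu^D_t=\mu_\Delta$ for $t\in\Delta$. The cells of all levels generate the Borel $\sigma$-field. By martingale convergence, $f_D\to f$ in $L^1$ and almost everywhere as $D\to\infty$. Likewise $\mu^D_t$ and its mean converge to $\mu_t$ and $m_t$ for almost all $t$.

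Under $\rho_N^{\otimes M}$, given all profiles, the attempts choose their slots independently and uniformly in their blocks. Therefore:
\begin{itemize}
\item[(P)] Given the profiles, the blocks are independent, and the slot contents in a block are i.i.d.\ Poisson vectors conditioned on their sum. Any Poisson parameter that gives this sum positive probability may be used.
\end{itemize}

\subsection{Proof of the upper bound in Theorem \ref{thm-main}}\label{sec-upper}

The pair $(Q_N,\mu_N)$ satisfies the balance relations with $M/N$ in place of $b$ and the uniform law on the slots in place of $\d t$. Testing against continuous functions shows that an unbalanced pair has a neighbourhood of probability zero for large $N$. So let $(Q,\mu)$ be balanced.

Fix $\eps>0$, $\beta>1$ and a bounded $\phi$ that is constant on the cells of some level $D_0$. For $D\ge D_0$ put $\bar g=g_D+\eps C^{|\omega|}$, and let $Z_N$ be the measure \eqref{law} with $\bar g$ in place of $g_N$. H\"older's inequality and $w\le1$ give
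\begin{equation}\label{holder}
\P_N(B)\le Z_N(B)^{1-1/\beta}\Big(\int g_N^\beta\,\bar g^{1-\beta}\,\d\rho_N\Big)^{M/\beta}.
\end{equation}
The integrand is at most $\eps^{1-\beta}C^{|\omega|}$. As $N\to\infty$ and then $D\to\infty$, the integral therefore tends to $\int g^\beta(g+\eps C^{|\omega|})^{1-\beta}\,\d\rho\le\int g\,\d\rho\le\e^{C|\Z|}$.

To estimate $Z_N(B)$, take bounded functions $\psi_\Delta$ on $\Nc$. Neither $\mu$ nor the intensity of $Q$ charges the endpoints of the blocks. Hence, on $B$, the empirical averages of $\phi$, $\psi_\Delta$ and $\log(w\vee\eps)$, and the empirical block means $\hat m_\Delta$, are as close as we wish to their values at $(Q,\mu)$, provided $B$ is small and $N$ is large.

The $\hat m_\Delta$ are determined by the profiles. Use (P) with parameter $\hat m_\Delta$. For bounded $\hat m_\Delta$, the conditioning events have probability at least $N^{-O(1)}$. So the conditional expectation of $\exp(\sum_\Delta\sum_{j/N\in\Delta}\psi_\Delta(n_j))$ is at most $N^{O(1)}\prod_\Delta\la\Poi_{\hat m_\Delta},\e^{\psi_\Delta}\ra^{N_\Delta}$. As $\bar g\e^\phi$ is constant on cells, the exponential Chebyshev inequality yields
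\begin{align*}
\inf_B\limsup_N\frac1N\log Z_N(B)&\le-b\Big(\la Q,\phi\ra-\log\int(g+\eps C^{|\omega|})\e^\phi\,\d\rho\Big)+\la\mu,\log(w\vee\eps)\ra\\
&\quad-\frac1D\sum_\Delta\big(\la\mu_\Delta,\psi_\Delta\ra-\log\la\Poi_{m_\Delta},\e^{\psi_\Delta}\ra\big).
\end{align*}
Optimising over the $\psi_\Delta$ turns the last line into $-\Sigma(\mu^D)$. Joint lower semicontinuity of the entropy and Fatou's lemma give $\liminf_D\Sigma(\mu^D)\ge\Sigma(\mu)$.

Insert this into \eqref{holder}, and let $D\to\infty$, then $\beta\to\infty$, then $\eps\downarrow0$. Finally optimise over $\phi$. Functions that are constant on cells suffice in \eqref{DV}, by martingale convergence with respect to $Q+\rho$. In view of \eqref{I2}, the upper bound in \eqref{local} follows.

\begin{lemma}\label{lem-zero}
$I$ has a zero $(Q^0,\mu^0)$, and $\mu^0_t(0)$ is essentially bounded away from $0$.
\end{lemma}

\begin{proof}
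If $I>0$ everywhere, the upper bound and a finite covering show that the probability of every compact set tends to zero. This contradicts tightness. At a zero, $Q^0=P^\pi\le C^{|\omega|}\rho$. So $\lambda$ is bounded, and $\mu_t^0(0)=\exp(-\sum_x\lambda_t(x))$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm-main}}\label{sec-lower}

We first describe the histories used for repairs. For each mode $x$ fix a letter $z=(x,y)$ with $w(e_z)>0$, and call these letters \emph{solo}. Let $K\in\N$. Among the histories with at most $K$ attempts, all in distinct slots, we define two families:
\begin{itemize}
\item $\Hc_0$ consists of those having only solo letters;
\item $\Hc_{j,z}$, for $z=(x,y)$, consists of those that contain $(j/N,z)$, whose earlier attempts have smaller rank than $(j,x)$, and whose later attempts have solo letters.
\end{itemize}
For $F\subset[N]$, let $W_0(F)$ be the sum of $N^{-|\omega|}g_N(\omega)$ over the $\omega\in\Hc_0$ with all attempts in $F$. Let $W_{j,z}(F)$ be $N$ times the corresponding sum over the $\omega\in\Hc_{j,z}$ with all attempts other than $(j/N,z)$ in $F$.

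\begin{lemma}\label{lem-help}
There are $K$, $C_1$ and $\gamma\in(0,1)$ such that, for large $N$, each of the functions $W=W_0,W_{j,z}$ is increasing, satisfies $W([N])\ge\gamma$, and changes by at most $C_1/N$ when one slot is removed. If $F$ contains each slot independently with a fixed probability $\eta>0$, then with probability tending to one, all these functions satisfy $W(F)\ge\eta^K\gamma/2$.
\end{lemma}

\begin{proof}
Give a participant uniform replies before slot $j$, the reply $y$ if it uses mode $x$ in slot $j$, and solo replies otherwise. Each history then has probability at most $N^{-|\omega|}g_N(\omega)$. By (A3), we would have $W_{j,z}([N])\ge c$ for $K=\infty$. By (A1), histories with more than $K$ attempts contribute at most $\sum_{k>K}C^k|\Z|^{k-1}/(k-1)!$, which is small for large $K$. For $W_0$, use solo replies throughout, so that the sum for $K=\infty$ is one.

By (A1), the histories using one further prescribed slot contribute at most $C_1/N$, with $C_1=\sum_{k\le K}(C|\Z|)^k$. Finally, $\E W(F)\ge\eta^K\gamma$, and the bounded differences inequality \cite{M89} gives $\P(W(F)\le\E W(F)-t)\le\exp(-2t^2N/C_1^2)$. Take a union bound over the $N|\Z|+1$ functions.
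\end{proof}

Now let $I(Q,\mu)<\infty$, and let $B$ be an open neighbourhood of $(Q,\mu)$.

\medskip\noindent{\bf Step 1: Empty slots.}
The mixtures $(1-\theta)(Q,\mu)+\theta(Q^0,\mu^0)$ are balanced and tend to $(Q,\mu)$ as $\theta\downarrow0$. By \eqref{I2}, convexity of the entropy and Lemma~\ref{lem-int}(c), the upper limit of their rates is at most $I(Q,\mu)$. By Lemma~\ref{lem-zero}, we may thus assume that $\mu_t(0)\ge3\eta$ for all $t$ and some $\eta>0$. Put $\gamma_1=\eta^K\gamma/4$ and $f=\d Q/\d\rho$.

We will choose $\sigma>0$ small, then $D$ large, and then let $N\to\infty$. The symbol $\eps(\sigma)$ stands for quantities that do not depend on $D$ or $N$ and vanish as $\sigma\downarrow0$.

\medskip\noindent{\bf Step 2: Plans.}
We keep a fraction $\sigma$ of the participants in reserve. Put $\mu'_t=(1-\sigma)\mu_t+\sigma\delta_0$, with mean $m_t'=(1-\sigma)m_t$, and
$$
M_u=\lfloor(1-\sigma)MQ(u)\rfloor,\qquad M'=\sum_uM_u,\qquad T_\Delta=\sum_uM_uu_\Delta.
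$$
Dominated convergence and balance give $M'=(1-\sigma)M-o(N)$ and $T_\Delta=N_\Delta m'_\Delta+o(N)$. Also, $T_\Delta(z)=0$ if $m_\Delta(z)=0$.

For $n\ne0$, start from $N_{\Delta,n}=\lfloor N_\Delta\mu'_\Delta(n)\rfloor$, so that $\sum_nN_{\Delta,n}n=T_\Delta+o(N)$. Lower these numbers by $o(N)$ in total until $\sum_nN_{\Delta,n}n\le T_\Delta$ in every coordinate. By dominated convergence, the difference is still $o(N)$. Remove it by raising the numbers $N_{\Delta,e_z}$, and let $N_{\Delta,0}$ count the remaining slots. Then
\begin{equation}\label{types}
\sum_nN_{\Delta,n}n=T_\Delta,\qquad\frac{N_{\Delta,n}}{N_\Delta}\to\mu'_\Delta(n),\qquad N_{\Delta,n}\le N_\Delta\mu_\Delta(n)\quad\text{if }|n|\ge2.
\end{equation}

A \emph{plan} is a family $(\omega_i)_{i\le M'}$ of histories with times in $\frac1N[N]$ in which $M_u$ participants have profile $u$ and $N_{\Delta,n}$ slots of $\Delta$ have content $n$. It may violate the access rule and the success rule. By (P), the set $\mathcal P$ of plans satisfies
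$$
\rho_N^{\otimes M'}(\mathcal P)\ge M'!\prod_u\frac{\rho_N(u)^{M_u}}{M_u!}\ \prod_\Delta\Big(N_\Delta!\prod_n\frac{\Poi_{m'_\Delta}(n)^{N_{\Delta,n}}}{N_{\Delta,n}!}\Big).
$$
Each multinomial coefficient grows at least at the rate given by the Shannon entropy of the limiting frequencies. To see this, merge all but finitely many classes and use Stirling's formula. The normalised logarithms of the remaining factors converge by dominated convergence, using \eqref{types} and Lemma~\ref{lem-int}(b). Since $\sum_uQ(u)\log\frac{Q(u)}{\rho(u)}\le H(Q|\rho)$, we obtain
\begin{equation}\label{volume}
\liminf_N\frac1N\log\rho_N^{\otimes M'}(\mathcal P)\ge-(1-\sigma)bH(Q|\rho)-\Sigma((\mu')^D).
\end{equation}

\medskip\noindent{\bf Step 3: Many plans have few defects.}
Let $\widetilde\P$ be the normalised restriction of $\rho_N^{\otimes M'}$ to $\mathcal P$. Under $\widetilde\P$, the profiles are assigned uniformly to the participants, and the contents uniformly to the slots of each block. Then, for each $\Delta$ and $z$, the attempts are matched uniformly with the places in the slots.

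By \eqref{types} and the finiteness of $m_\Delta$, we have $\max_j|n_j|=o(N)$. Each non-zero $T_\Delta(z)$ is of order $N$. So a participant with a fixed profile uses some slot twice with probability $o(1)$. Given that it does not, its slots are uniform, by symmetry. Hence the law of $\omega_1$ is within $o(1)$ of $f_D\rho_N$ in total variation.

Let $\chi_D$ be the conditional $Q$-expectation of $\log g$ given the cell. Call $i\le M'$ \emph{defective} if $\log g_N(\omega_i)<\chi_D(\omega_i)-\sigma$, or if $i$ attempts in a slot with $w(n_j)=0$. Since $w>0$ holds $\mu$-almost everywhere, the second case arises only from the $o(N)$ singleton slots added in Step~2. By (A2),
$$
\limsup_N\widetilde\P(1\text{ is defective})\le\|f_D-f\|_{L^1(\rho)}+Q(\log g\le\chi_D-\sigma/2).
$$
This vanishes as $D\to\infty$, by martingale convergence. Moreover, $M_u\le MQ(u)$, so $|\omega_1|$ is uniformly integrable. For large $D$ and then large $N$, Markov's inequality shows that with probability at least $3/4$ the set $\Dc$ of defective participants satisfies
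\begin{equation}\label{few}
\sum_{i\in\Dc}(1+|\omega_i|)\le\sigma^2N.
\end{equation}

Let $F_0$ be the set of empty slots of the plan. In each block it is a uniform subset of density at least $2\eta$, independently over the blocks. It can therefore be coupled to contain the random set of Lemma~\ref{lem-help} with probability tending to one. Call a plan \emph{good} if \eqref{few} holds and $W(F_0)\ge2\gamma_1$ for all $W=W_0,W_{j,z}$. Good plans have probability at least $1/2$.

We have $\chi_D\le|\omega|\log C$ and $\frac1N\sum_uM_u\chi_D(u)\to(1-\sigma)b\la Q,\log g\ra$. Together with \eqref{types} and \eqref{few}, this shows that for large $N$ every good plan satisfies
\begin{equation}\label{weight}
\sum_{i\in[M']\setminus\Dc}\log g_N(\omega_i)+\sum_{j\colon w(n_j)>0}\log w(n_j)\ge N\big(b\la Q,\log g\ra+\la\mu,\log w\ra-\eps(\sigma)\big).
\end{equation}

\medskip\noindent{\bf Step 4: Repair.}
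Fix a good plan and keep the histories of the participants in $[M']\setminus\Dc$. Call all other participants in $[M]$ \emph{spare}. For small $\sigma$, their number lies between $\sigma M$ and $2\sigma M$. The slots with $w(n_j)=0$ are now empty and will stay so. Each attempt of a defective participant in any other slot leaves a \emph{vacancy} $(j,z)$. We put the vacancies in a queue, in a fixed order, and assign histories to the spare participants in two phases.

\emph{Phase 1.} While the queue is not empty, remove its first vacancy $(j,z)$. Choose an unassigned spare participant, and give it a history in $\Hc_{j,z}$ whose other attempts lie in unused slots of $F_0$. Mark these slots as used. For each attempt $(j'/N,z')$ of this history with $j'<j$, append to the queue the vacancies needed to complete slot $j'$ to the content $n^{z'}$ from (A3). If $\ell=1$, there are no such attempts.

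\emph{Phase 2.} Give each remaining spare participant, in increasing order, a history in $\Hc_0$ within the unused slots of $F_0$, and mark its slots as used.

All letters of $n^{z'}$ have the same mode, so new vacancies have smaller rank than the one that created them. With $n_*=\max_z|n^z|$ (and $n_*=1$ if $\ell=1$), each initial vacancy thus causes at most $C_2=\sum_{l=0}^{\ell-1}(Kn_*)^l$ steps. Phase 1 therefore has at most $C_2\sigma^2N$ steps, which is less than $\sigma M/2$ for small $\sigma$. The two phases use at most $2K\sigma M$ slots, which is less than $\gamma_1N/C_1$ for small $\sigma$. By Lemma~\ref{lem-help}, every $W$ stays at least $\gamma_1$ on the set of unused slots of $F_0$. In particular, the procedure never gets stuck.

At the end, every non-empty slot of the plan with $w(n_j)>0$ has its original content. Every used slot of $F_0$ holds some $n^z$ or a single solo letter, and all other slots are empty. Hence the used slots contribute a factor of at least $\e^{-N\eps(\sigma)}$ to \eqref{law}.

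Give a run of the procedure the weight $\prod_{i\text{ spare}}N^{-|\omega_i|}g_N(\omega_i)$. The choices in one step of Phase~1 have total weight at least $\frac{\sigma M}2\cdot\frac{\gamma_1}N\ge\sigma b\gamma_1/4$. Those in one step of Phase~2 have total weight at least $\gamma_1$. So the runs have total weight at least
$$
(\sigma b\gamma_1/4)^{C_2\sigma^2N}\,\gamma_1^{2\sigma M}\geq\e^{-N\eps(\sigma)}.
$$

Several runs may produce the same outcome. Given the outcome, a run is determined by the participants chosen in Phase 1, and each of them must attempt in the slot of the vacancy. So the number of runs per outcome is at most $n_*^{C_2\sigma^2N}\prod|n_j|$, where the product is over the initial vacancies $(j,z)$. By \eqref{types} and \eqref{few}, the logarithm of this product is at most
$$
\sigma^2N\log(1/\sigma)+2N\big\la\mu,|n|\log|n|\,\one\{|n|>1/\sigma\}\big\ra=N\eps(\sigma).
$$
Combining these estimates with \eqref{weight}, the outcomes obtained from our plan have $\P_N$-probability at least
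\begin{equation}\label{oneplan}
\exp\Big(N\big(b\la Q,\log g\ra+\la\mu,\log w\ra-\eps(\sigma)\big)\Big)\prod_{i\in[M']\setminus\Dc}\rho_N(\{\omega_i\}).
\end{equation}

\medskip\noindent{\bf Step 5: Conclusion.}
By \eqref{few}, there are at most $\e^{N\eps(\sigma)}$ possible sets $\Dc$. Fix the one whose good plans have the largest measure, and project these plans to the coordinates in $[M']\setminus\Dc$. Each fibre has measure at most $\e^{|\Z||\Dc|}$. So the image has measure at least $\frac12\e^{-N\eps(\sigma)}\rho_N^{\otimes M'}(\mathcal P)$. Choose one of these plans above each point of the image. Different points give disjoint sets of outcomes, so we may sum \eqref{oneplan} over the image.

All these outcomes lie in $B$ if $\sigma$ is small and $D$ and $N$ are large. Indeed, the cell and block frequencies of a plan converge, together with their means, to those of $(Q,\mu')$. Within a cell or block, times differ by at most $1/D$. The repair affects only $O(\sigma N)$ participants, slots and attempts. With \eqref{volume} we get
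$$
\liminf_N\frac1N\log\P_N(B)\ge-bH(Q|g\rho)-\Sigma((\mu')^D)+\la\mu,\log w\ra-\eps(\sigma).
$$
By convexity, $\int H((\mu')^D_t|\Poi_1)\,\d t\le\int H(\mu_t|\Poi_1)\,\d t+\sigma|\Z|$. Let $\sigma\downarrow0$, with $D=D(\sigma)\to\infty$ large enough, and apply Lemma~\ref{lem-int}(c). This gives the lower bound in \eqref{local} and completes the proof of Theorem~\ref{thm-main}.\qed

\subsection{Proof of Theorem \ref{thm-blind}}\label{sec-blind}

In both cases $g(\omega)=|\omega|!\,\Lambda_{|\omega|}$. By the contraction principle, we must minimise $I(Q,\mu)$ for a given law $\nu$ of the letter counts and a given $\bar\mu=\int\mu_t\,\d t$. Balance forces $b\la\nu,n\ra=\la\bar\mu,n\ra=m$. Let $Q^\nu$ be the law with counts distributed according to $\nu$ and independent uniform times.

Suppose that $I(Q,\mu)<\infty$. Then $\Theta=\int\sum_zm_t(z)\log\frac{m_t(z)}{m(z)}\,\d t$ is finite, by Lemma~\ref{lem-int}(b) and \eqref{split}. The chain rule gives $H(Q|g\rho)=H(Q^\nu|g\rho)+H(Q|Q^\nu)$. The function $\phi(\omega)=\sum_{(t,z)\in\omega}\log\frac{m_t(z)}{m(z)}$ satisfies $\la Q^\nu,\e^\phi\ra=1$, so $bH(Q|Q^\nu)\ge\Theta$. On the other hand, by convexity,
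$$
\Sigma(\mu)=\int H(\mu_t|\Poi_m)\,\d t-\Theta\ge H(\bar\mu|\Poi_m)-\Theta.
$$
Hence \eqref{I2} gives $I(Q,\mu)\ge I(Q^\nu,\d t\otimes\bar\mu)$. The latter pair is balanced, and by \eqref{I} its rate is \eqref{blind}.

Let $\Lambda'$ be the law of $|n|$ under $\nu$. Then $H(\nu|\Lambda^\pi)\ge H(\Lambda'|\Lambda)$. Equality holds for $\nu=(\Lambda')^\pi$, which has the required mean $m/b$. This gives \eqref{blind2}.\qed

\section{Minimizing and conditioning}\label{sec-rest}

\subsection{Proof of Corollary \ref{cor-LLN}}\label{sec-LLN}

The mean of $n_{(x,y)}$ under $\Pi_\lambda$ is $\lambda(x)\Gamma_\lambda(y|x)$. By \eqref{I}, the zeros of $I$ therefore correspond to the solutions of \eqref{fix}. One exists by Lemma~\ref{lem-zero}.

For uniqueness, consider one participant in the system with $N$ slots whose replies follow the slot averages of $\pi$ or of $\pi'$. Its probability of attempting in slot $j$ in mode $x$ depends only on the replies before $j$. To compare the two probabilities, we may thus take the two kernels equal from slot $j$ on. Expand the difference of the products of the kernels as a telescoping sum, use (A1), and let $N\to\infty$. This gives
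$$
|\alpha_t^\pi-\alpha_t^{\pi'}|\le C^2|\Z|\e^{C|\Z|}\int_0^t|\pi_{t'}-\pi'_{t'}|\,\d t'\qquad\text{for almost all }t,
$$
where $|\cdot|$ is the $\ell^1$-norm. A coupling of Poisson variables shows that $\lambda\mapsto\Gamma_\lambda$ is Lipschitz continuous. Gronwall's lemma now gives uniqueness. The exponential decay follows because $I$ is good.\qed

\subsection{Proof of Theorem \ref{thm-bad}}\label{sec-bad}

Let $q>p$. Constants do not depend on $q$, and $N$ is large depending on $q$. Let $X_j$ be the backlog after slot $j$, and let $G_j$ be the number of attempts in slot $j$ by participants who are not backlogged. Then $X_j-X_{j-1}$ equals $G_j$ minus the number of successes in slot $j$, so it lies in $[-\kappa,G_j]$. Put $\lambda_j=(p(M-X_j)+qX_j)/N$. Given the past, $G_{j+1}$ has law $\Bin_{M-X_j,p/N}$. By Poisson approximation, the conditional mean number of successes in slot $j+1$ is $\tau(\lambda_j)+o(1)$, uniformly.

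Fix $s\in(0,bp)$ and a small $\delta>0$ with $(1-\delta)p(b-\delta)-\delta>s$. Let $\mathcal E$ be the event that $X_j\ge\delta N$ for some $j\le(1-\delta)N$. On $\mathcal E^{\rm c}$ we have $S_N\ge\sum_{j\le(1-\delta)N}G_j-\delta N$. Comparison with independent binomial variables and a Chernoff bound give $c(s)>0$ with
\begin{equation}\label{noE}
\P_N(\{S_N\le sN\}\cap\mathcal E^{\rm c})\le\e^{-c(s)N}.
\end{equation}

\emph{Upper bound on the probability.} Choose $bp<\lambda'<\lambda''$ with $\min_{[\lambda',\lambda'']}\tau>bp$. While $\lambda_j\in[\lambda',\lambda'']$, the increments of $X$ have uniformly negative mean. Their exponential moments are always uniformly bounded. So there is $\theta>0$ such that $\e^{\theta X_j}$ is a supermartingale during such periods. To move the load from below $\lambda'$ to above $\lambda''$, the backlog must grow by at least $(\lambda''-\lambda')N/q$. A union bound over the starting slot and optional stopping give
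$$
\P_N\big(\max\nolimits_j\lambda_j>\lambda''\big)\le O(N)\,\e^{-2c_1N/q},\qquad c_1=\theta(\lambda''-\lambda')/2.
$$
In particular, $a_q\le\lambda''$. If $q\delta>\lambda''$, this event contains $\mathcal E$. With \eqref{noE}, we get $\P_N(S_N\le sN)\le\e^{-c_1N/q}$ for large $q$. Apply this with a slightly larger $s$ and use the lower bound of the LDP. This gives $\inf_{[0,s]}\mathcal I_q\ge c_1/q$, and so $s_q>s$ for large $q$. Since $S_N\le\sum_jG_j$, we also have $s_q\le bp$. Thus $s_q\to bp$.

\emph{Lower bound on the probability.} Choose $\lambda^*$ with $\tau\le s/4$ on $[\lambda^*,\infty)$. Require $G_j=\kappa+1$ in each of the first $\lceil2\lambda^*N/q\rceil$ slots. For large $q$, each requirement has conditional probability bounded away from zero. These slots all fail and leave a backlog of at least $4\lambda^*N/q$.

While $X_j\in[\lambda^*N/q,2\lambda^*N/q]$, its drift is at least $bp/2-s/4-o(1)\geq bp/4-o(1)$. The supermartingale argument, applied to $-X$, shows that the backlog stays above $\lambda^*N/q$ with conditional probability tending to one. As long as it does, the conditional mean number of successes per slot is at most $s/4+o(1)$. The law of large numbers for bounded martingale differences now gives
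\begin{equation}\label{cheap}
\P_N(S_N\le sN)\ge\e^{-c_2(s)N/q}.
\end{equation}
The upper bound of the LDP yields $\inf_{[0,s]}\mathcal I_q\le c_2(s)/q$.

\emph{The number of attempts.} On $\mathcal E$, after first reaching $\delta N$, the backlog stays at least $\delta N/2$ for $\lfloor\delta N/(2\kappa)\rfloor$ slots. The number of attempts in these slots dominates a binomial variable with mean $(1+o(1))q\delta^2N/(4\kappa)$. With $c_3(s)=\delta^2/(8\kappa)$, we get $\P_N(\mathcal E\cap\{A_N<c_3(s)qN\})\le\e^{-c'(s)qN}$ for some $c'(s)>0$. For large $q$, this bound and \eqref{noE} are both negligible compared with \eqref{cheap}. This proves the conditional statement.

\emph{Non-convexity.} Fix $s\in(bp/2,bp)$. For large $q$, there is $s'\le bp/2$ with $\mathcal I_q(s')\le c_2(bp/2)/q$, and $\mathcal I_q(s_q)=0$ with $s<s_q\le bp$. Convexity would imply
$$
\frac{c_1}q\le\mathcal I_q(s)\le\frac{bp-s}{s-bp/2}\cdot\frac{c_2(bp/2)}q.
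$$
This is false if $s$ was chosen close enough to $bp$.\qed

\end{document}
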